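# Negative Curvature Slows Down Nonconvex Zeroth-order Optimization: Nearly Tight Query Complexity on Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian algorithms for finding stationary points are usually designed to recover the Euclidean query complexity. We show that in fixed dimension this can be impossible. Fix the smoothness constant and the initial gap. On the hyperbolic plane, finding an $\epsilon$-stationary point takes $\tilde\Theta(\epsilon^{-3/2})$ queries when the gradient is Lipschitz and $\tilde\Theta(\epsilon^{-4/3})$ queries when the Hessian is Lipschitz. On every complete surface of nonnegative curvature, $O(\epsilon^{-1})$ queries suffice in both cases. The lower bounds hold for randomized algorithms that see all derivatives. The upper bounds hold on every complete surface with curvature bounded below, and are attained by a deterministic algorithm that sees only slightly noisy function values. With a Lipschitz Hessian it returns second-order stationary points. For batched queries there is a separation in every fixed dimension $d\ge2$. With batches of large enough polynomial size, two rounds suffice under nonnegative Ricci curvature, whereas symmetric spaces of noncompact type require $\Theta(1/(\epsilon\log(1/\epsilon)))$ rounds.

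## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

where $\mathcal M$ is a known $d$-dimensional Riemannian manifold, and $f$ is smooth, nonconvex and observed only through its values. Li et al. (2023) found $\epsilon$-stationary points of (1) with $O(d\epsilon^{-2})$ queries. Assuming Lipschitz Hessians, He et al. (2024) lowered this to $O(d\epsilon^{-7/4})$, the accelerated Euclidean rate.

Methods that use derivatives follow the same pattern. Their exponents are the Euclidean ones, and curvature enters at most through constants (Boumal et al., 2019; Agarwal et al., 2021; Criscitiello & Boumal, 2022a). These results compare an algorithm with its Euclidean counterpart. They leave open how the problems themselves compare: *Can curvature change the optimal exponent of $\epsilon$ in nonconvex optimization?*

We prove that it can, and we determine the new exponent on surfaces (Table 1). In the Euclidean plane, an algorithm can enclose a long descent path in a single fence and then shrink the fence. Under negative curvature, long fences become too expensive. We show that one must essentially solve a new planar problem each time the path advances by one curvature radius.

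**Table 1.** Query complexity in dimension two, with all parameters except $\epsilon$ fixed. The symbol † marks methods that use derivatives.

| Surface | Source | Lipschitz gradient | Lipschitz Hessian |
|---|---|---|---|
| General, with pullback assumptions | He et al. (2024) | – | $O(\epsilon^{-7/4})$ |
| General, with pullback assumptions | Boumal et al. (2019)†, Agarwal et al. (2021)† | $O(\epsilon^{-2})$ | $O(\epsilon^{-3/2})$ |
| Euclidean plane | Hollender & Zampetakis (2023) | $\Theta(\epsilon^{-1})$, deterministic | – |
| Curvature $\ge0$ | Theorem 4.1 | $O(\epsilon^{-1})$ | $O(\epsilon^{-1})$ |
| Curvature $\ge-K$ | Theorem 4.1 | $O(\epsilon^{-3/2})$ | $O(\epsilon^{-4/3})$ |
| Hyperbolic plane | Theorem 4.2 | $\tilde\Omega(\epsilon^{-3/2})$ | $\tilde\Omega(\epsilon^{-4/3})$ |

**Contributions.**

- On the hyperbolic plane of curvature $-K$ and for small $\epsilon$, we prove randomized lower bounds $\tilde\Omega(K^{1/4}\epsilon^{-3/2})$ and $\tilde\Omega(K^{1/6}\epsilon^{-4/3})$ for the two smoothness classes. Both exceed the Euclidean complexity by a power of $1/\epsilon$.
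- We give a deterministic zeroth-order algorithm for complete surfaces that matches these bounds in all parameters, up to logarithms. It needs no upper curvature bound and no injectivity radius. With a Lipschitz Hessian it finds second-order stationary points, uses smoothing parameters $\Omega(\epsilon^{1/2})$, and tolerates adversarial noise of order $\epsilon^{3/2}$.
- In every fixed dimension, we determine up to constants the number of rounds needed with large batches on symmetric spaces of noncompact type. The result also covers positive definite matrices.
- On the same spaces, polynomially many rough evaluations leave our lower bound on accurate evaluations intact. Under nonnegative Ricci curvature they reduce the number of accurate evaluations to polynomially less than that bound.

## 2 Preliminaries: Optimization over manifolds

All manifolds are smooth, connected and complete. We write $\mathbb B(x,r)$ for the closed metric ball and $\mathbb S(x,r)$ for the set of points at distance $r$ from $x$. The exponential map is $\operatorname{Exp}_x$, and $P_s$ is parallel transport along $t\mapsto\operatorname{Exp}_x(ts)$, $t\in[0,1]$. The hyperbolic plane of curvature $-1$ is $\mathbb H^2$. Unless stated otherwise, constants depend only on $d$.

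**Definition 2.1.** A point $x$ is an *$\epsilon$-RFOSP* (Riemannian first-order stationary point) if $\|\operatorname{grad}f(x)\|\le\epsilon$. When the Hessian is $L$-Lipschitz, $x$ is an *$\epsilon$-RSOSP* if in addition $\operatorname{Hess}f(x)\succeq-\sqrt{L\epsilon}\,I$.

**Definition 2.2.** A *$\nu$-noisy value oracle* answers a query $x$ with any number within $\nu$ of $f(x)$, possibly chosen adaptively. The *local oracle* answers with the germ of $f$ at $x$, and hence with the exact value and all derivatives.

Our upper bounds use the first oracle and our lower bounds use the second. We count queries only, so computations involving the known geometry are free. A randomized algorithm has a fixed budget and must succeed with probability at least $2/3$ on every admissible function.

## 3 Riemannian Zeroth-order Trapping Algorithm

Let $p\in\{1,2\}$ be the order of the derivative that is $L$-Lipschitz. Throughout,

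$$q=p+1,\qquad \mu=c_0(\epsilon/L)^{1/p},\qquad \alpha=L\mu^p=c_0^p\epsilon,$$

where $c_0\in(0,1]$ is a small constant fixed in Lemma E.1.

### 3.1 Review of gradient flow trapping

Call $y$ *$a$-reachable* from $x$ if $f(y)\le f(x)-a\operatorname{dist}(x,y)$. By the triangle inequality, this relation is transitive. Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023) maintain a rectangle that a steep descent path cannot leave, and they repeatedly cut it.

We use intersections of metric balls in place of rectangles. We also give the boundary a thickness, so that second-order steps cannot cross it either.

**Definition 3.1.** The *collar* $\partial_\mu\Omega$ of $\Omega\subset\mathcal M$ consists of the points outside $\Omega$ that are within distance $\mu$ of some point of $\Omega$. A triple $(\Omega,x,a)$ is a *trap* if $x\in\Omega$ and no point of $\partial_\mu\Omega$ is $a$-reachable from $x$.

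### 3.2 The algorithm design

**Definition 3.2.** Let $e_1,\dots,e_d$ be an orthonormal basis of $\mathrm T_x\mathcal M$. The *model at $x$ with smoothing parameter $w$* is the quadratic polynomial that interpolates the observed values of $f\circ\operatorname{Exp}_x$ at $0$, $\pm we_i$ and $w(e_i+e_j)$, $i<j$.

To *survey* a compact set at resolution $w$, cover it by as few balls of radius $w$ as possible and build such a model at each center. Every point $y$ within distance $w$ of the set equals $\operatorname{Exp}_c(s)$ for some center $c$ and some $\|s\|\le2w$. The model at $c$, evaluated at $s$, gives an estimate $\tilde f(y)$.

The linear part of the model is the coordinate-wise estimator of He et al. (2024). Lemma D.1 shows that $|\tilde f-f|\le C_1Lw^q$ whenever $w\ge\mu$ and the noise is at most $L\mu^q$.

> **Algorithm 1: Riemannian Zeroth-order Trapping (RZT)**
>
> 1. Input $x_0$ and an integer $k_0\ge0$. Set $(\Omega,x,a)=(\mathcal M,x_0,\alpha)$.
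> 2. For $k=k_0,k_0-1,\dots,0$, run Subroutine 1 with
> $$r_k=2^k\mu,\qquad w_k=\mu(2^k\theta_k)^{1/q},\qquad\text{where }\theta_k=\max\{2^{-k},2^{-(k_0-k)/2}\}.$$
> 3. Survey $\mathbb B(x,4\mu)$ at resolution $\mu$ and return the output of Subroutine 2.

> **Subroutine 1: Shrinking Step, with parameters $r,w$**
>
> 1. Fix a maximal $r$-separated set $\mathcal N\subset\mathcal M$. Put $\eta=C_1Lw^q$. Query $x$ to get $\tilde f(x)$.
> 2. Pick $z\in\mathcal N$ with $\operatorname{dist}(x,z)\le r$. Survey $\mathbb S(z,2r)$ at resolution $w$, unless this call has already done so.
> 3. If some $y\in\Omega\cap\partial_\mu\mathbb B(z,2r)$ satisfies $\tilde f(y)\le\tilde f(x)-a\operatorname{dist}(x,y)-2\eta$, move $x$ to $y$, keep its estimate, and go to line 2.
> 4. Otherwise replace $\Omega$ by $\Omega\cap\mathbb B(z,2r)$ and $a$ by $a+4\eta/r$.

> **Subroutine 2: Local Descent Step, with slope $a$**
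>
> 1. While some $y\in\mathbb B(x,\mu)$ satisfies $\tilde f(y)\le\tilde f(x)-a\mu-2C_1\alpha\mu$, move $x$ to $y$.
> 2. If $p=1$, return $x$. If $p=2$, build the model at $x$ with smoothing parameter $\mu$, minimize it over $\|s\|\le\mu$, and return $\operatorname{Exp}_x(s)$.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 4.1.** The function $f$ is $C^p$ and satisfies $f(x_0)-\inf f\le\Delta$. For all $x$ and $s\in\mathrm T_x\mathcal M$,

$$\begin{aligned}\|P_s^{-1}\operatorname{grad}f(\operatorname{Exp}_xs)-\operatorname{grad}f(x)\|&\le L\|s\|&&\text{if }p=1,\\ \|P_s^{-1}\operatorname{Hess}f(\operatorname{Exp}_xs)P_s-\operatorname{Hess}f(x)\|&\le L\|s\|&&\text{if }p=2.\end{aligned}$$

All results concern this function class. The next assumption describes the manifolds to which our lower bounds extend.

**Assumption 4.2.** One of the following holds.

(a) $\mathcal M$ is a simply connected surface whose curvature lies between two negative constants. If $p=2$, the curvature also has bounded gradient.

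(b) $\mathcal M$ is a symmetric space of noncompact type, or the product of one with a Euclidean space.

Case (b) includes hyperbolic space of every dimension $d\ge2$. It also includes the positive definite matrices of size at least $2$ with the affine-invariant metric.

### 4.2 Query complexity on surfaces

**Theorem 4.1.** *Let $\mathcal M$ be a surface with curvature at least $-K$, where $K\ge0$ and $\epsilon K^{p/2}\le L$. Suppose that Assumption 4.1 holds and the value oracle has noise at most $L\mu^q$. Let $k_0$ be the largest integer with $2^{k_0}\mu\le\min\{K^{-1/2},\,\mu+\Delta/\epsilon\}$. Then Algorithm 1 returns an $\epsilon$-RFOSP, which for $p=2$ is an $\epsilon$-RSOSP. Its number of queries is*

$$O\left(1+\frac{(L\Delta^p)^{1/q}}{\epsilon}+\frac{\Delta}{\epsilon}\Big(\frac{L\sqrt K}{\epsilon}\Big)^{1/q}\right). \tag{2}$$

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal M$ be the hyperbolic plane of curvature $-K<0$, and put $N=(L/(\epsilon K^{p/2}))^{1/q}$. Suppose that $N\ge C$ and $\Delta\sqrt K/\epsilon\ge C\log N$. Then every randomized algorithm that finds an $\epsilon$-RFOSP under Assumption 4.1 needs at least*

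$$\frac{c}{\log^4N}\cdot\frac{\Delta}{\epsilon}\Big(\frac{L\sqrt K}{\epsilon}\Big)^{1/q}$$

*queries to the local oracle.*

In the range of Theorem 4.2, the last term of (2) dominates. The two theorems therefore agree in $\epsilon$, $L$, $\Delta$ and $K$, up to the logarithmic factor.

**Corollary 4.3.** *Fix a surface $\mathcal M$ and $L,\Delta>0$, and let $\epsilon\to0$. If the curvature is nonnegative, $O(\epsilon^{-1})$ queries suffice to find an $\epsilon$-RFOSP. Under Assumption 4.2(a), the deterministic and randomized complexities are both $\tilde\Theta(\epsilon^{-3/2})$ for $p=1$ and $\tilde\Theta(\epsilon^{-4/3})$ for $p=2$. For $p=2$ the same statements hold for $\epsilon$-RSOSPs.*

**Remark 4.1.** Choose $K$ so that $N=C$. Theorem 4.2 then gives $\Omega(\Delta L^{1/p}\epsilon^{-q/p})$ with no logarithmic loss, once this quantity exceeds a constant. This is the rate that Carmon et al. (2020) obtain in high dimension. In particular, Riemannian gradient descent is optimal among methods with curvature-independent guarantees, already in dimension two.

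**Why does curvature matter?** The leading term is the product of $\Delta\sqrt K/\epsilon$ and $N$. The first factor counts the curvature radii along a descent path of slope $\epsilon$. The second is the cost of following a thin hidden valley for one curvature radius.

For the two costs to multiply, an algorithm must be unable to skip ahead. In $\mathbb H^2$, the region behind a gate of width $1/N$ reaches unit width after distance $\log N$. A new problem of full size thus fits behind each hidden gate.

### 4.3 Separations in every fixed dimension

Here $\mathcal M$, $L$ and $\Delta$ are fixed, constants may depend on them, and $\epsilon$ is sufficiently small. The upper bounds tolerate noise $L\mu^q$ and return an $\epsilon$-RSOSP when $p=2$. The lower bounds are for $\epsilon$-RFOSPs, randomized algorithms and the local oracle.

**Theorem 4.4.** *Suppose that queries are made in rounds of at most $m$, where $\epsilon^{-3d}\le m\le e^{1/\sqrt\epsilon}$. If the Ricci curvature is nonnegative, two rounds suffice. Under Assumption 4.2, the optimal number of rounds is $\Theta(1/(\epsilon\log m))$.*

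**Theorem 4.5.** *Fix $\omega\ge3d$. In addition to its accurate queries, allow the algorithm $\epsilon^{-\omega}$ free value queries with noise $\epsilon\log^3(1/\epsilon)$. If the Ricci curvature is nonnegative, $\tilde O(\epsilon^{-1/p})$ accurate queries suffice. Under Assumption 4.2, $\tilde\Omega(\epsilon^{-1-1/q})$ accurate queries are necessary.*

The upper bounds are proved in Appendix E and the lower bounds in Appendix F.

## 5 Conclusions

Negative curvature changes the optimal exponent for finding stationary points on surfaces, and function values alone attain the new exponent. In every fixed dimension $d\ge2$, hyperbolic geometry also limits what parallel or rough evaluations can achieve. We have not determined the ordinary sequential complexity for $d\ge3$, and a logarithmic gap remains for $d=2$.

## A Further Related Work

**Stationary points in Euclidean space.** Carmon et al. (2020) and Zhou (2026) prove lower bounds in growing dimension. The study of fixed dimension goes back to Vavasis (1993). Trapping is due to Bubeck & Mikulincer (2020), and we use the reachability invariant with slowly increasing slope as formulated by Hollender & Zampetakis (2023). Zhou et al. (2026) study Euclidean trapping under higher-order smoothness, and Sun & Bao study Lipschitz Hessians on a box. We claim no novelty for the first-order Euclidean case of Theorem 4.1.

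Our random path is a finite version of the one of Häggström & Mossel (1998), which builds on Benjamini et al. (1998). Bubeck & Mikulincer (2020) used such paths for planar lower bounds. Lemma F.1 is a variant of their argument, proved here in full.

**Lower bounds on manifolds.** Hamilton & Moitra (2021) and Criscitiello & Boumal (2022b) showed that negative curvature obstructs acceleration for geodesically convex functions. See Han (2026) for higher-order methods. The idea of hiding a solution by exponential volume growth comes from this line of work.

The bounds of the first two papers grow about linearly in the distance to the solution. Here that distance is of order $1/\epsilon$, so such bounds would not separate $\mathbb H^2$ from the plane. Our new ingredient is a family of nested valleys, without spurious stationary points, that multiplies this cost by the planar one.

## B Discussion of Assumptions

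Assumption 4.1 is intrinsic and has the same meaning on all the manifolds that we compare. He et al. (2024) instead assume that pullbacks have Lipschitz gradients and Hessians on tangent balls of fixed radius.

Our lower bound for $p=2$ applies to that class as well. The hard functions on $\mathbb H^2$ have uniformly bounded covariant derivatives of orders one to three. By homogeneity, the derivatives of $\operatorname{Exp}_x$ on the unit tangent ball are bounded uniformly in $x$. The chain rule then gives the pullback conditions.

## C Auxiliary Lemmas

**Lemma C.1** (Boumal, 2023, Section 10.4). *Under Assumption 4.1, the degree-$p$ Taylor polynomial of $f\circ\operatorname{Exp}_x$ at $0$ has error at most $L\|s\|^q$ at every $s$. Its gradient at $0$ is $\operatorname{grad}f(x)$. If $p=2$, its Hessian is $\operatorname{Hess}f(x)$, and*

$$\|P_s^{-1}\operatorname{grad}f(\operatorname{Exp}_xs)-\operatorname{grad}f(x)-\operatorname{Hess}f(x)s\|\le L\|s\|^2 .$$

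**Lemma C.2.**

*(i) If $\operatorname{Ric}\ge-(d-1)K$ and $w\le R$, every $w$-separated subset of a ball of radius $R$ has at most $C(R/w)^de^{C\sqrt KR}$ points. That many balls of radius $w$ therefore cover it.*

*(ii) On a surface with curvature at least $-K$, if $w\le r\le K^{-1/2}$, then $O(r/w)$ balls of radius $w$ cover $\mathbb S(z,2r)$.*

*Proof.* Part (i) is the standard packing consequence of Bishop–Gromov comparison.

For (ii), take two minimizing geodesics of length $2r$ that leave $z$ at angle $\theta$. By Toponogov's hinge theorem, their endpoints are at distance at most $\theta\sinh(2r\sqrt K)/\sqrt K\le4r\theta$, with the obvious reading when $K=0$. Divide the directions at $z$ into arcs of angle at most $w/(4r)$. Choose one endpoint for each arc that contains such a geodesic. ∎

## D Approximation Error of the Estimator

**Lemma D.1.** *There is a constant $C_1\ge1$ such that, if the noise is at most $Lw^q$, the model $P$ at $x$ with smoothing parameter $w$ satisfies*

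$$|P(s)-f(\operatorname{Exp}_xs)|\le C_1Lw^q\qquad(\|s\|\le2w).$$

*If $p=2$, it also satisfies $\|\nabla P(0)-\operatorname{grad}f(x)\|\le C_1Lw^2$ and $\|\nabla^2P-\operatorname{Hess}f(x)\|\le C_1Lw$. For arbitrary noise $\nu$, the first bound holds with right side $C_1(Lw^q+\nu)$.*

*Proof.* Interpolation on the stencil is linear and reproduces quadratics. By Lemma C.1, the data differ from the values of the Taylor polynomial by $O(Lw^q+\nu)$. In the variable $s/w$ the stencil is fixed, so in that variable the coefficients of the two polynomials differ by $O(Lw^q+\nu)$. All claims follow from this and Lemma C.1. ∎

## E Proofs of the Upper Bounds

### E.1 Local descent step

Put $C_2=2+24C_1$.

**Lemma E.1.** *The constant $c_0$ can be chosen so that the following holds. Run Subroutine 2 with $\alpha\le a\le C_2\alpha$ and with estimates of error at most $C_1\alpha\mu$. Then each move lowers $f$ by at least $a\mu$. The output is an $\epsilon$-RFOSP, and an $\epsilon$-RSOSP if $p=2$.*

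*Proof.* The first claim follows from the error bound, and it implies that the loop ends. At that time, with $C_3=C_2+4C_1$,

$$f(y)\ge f(x)-C_3\alpha\mu\qquad\text{for all }y\in\mathbb B(x,\mu). \tag{3}$$

If $p=1$, apply (3) and Lemma C.1 to a step of length $\mu$ against the gradient. This gives $\|\operatorname{grad}f(x)\|\le(C_3+1)\alpha$.

If $p=2$, let $P$ be the model, with gradient $g$ at $0$ and Hessian $H$. The trust-region optimality conditions give $\lambda\ge0$ with

$$g+Hs=-\lambda s,\qquad H+\lambda I\succeq0,\qquad\lambda(\mu-\|s\|)=0.$$

Hence

$$P(s)-P(0)=-\tfrac12\langle(H+\lambda I)s,s\rangle-\tfrac\lambda2\|s\|^2\le-\tfrac\lambda2\mu^2 .$$

By (3) and Lemma D.1, the left side is at least $-(C_3+2C_1)\alpha\mu$. Thus $\lambda\le2(C_3+2C_1)L\mu$. At $y=\operatorname{Exp}_xs$, Assumption 4.1 and Lemmas C.1 and D.1 give

$$\|\operatorname{grad}f(y)\|\le\lambda\mu+(2C_1+1)L\mu^2,\qquad\operatorname{Hess}f(y)\succeq-\big(\lambda+(C_1+1)L\mu\big)I .$$

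None of $C_1,C_2,C_3$ depends on $c_0$, so a small enough $c_0$ proves the lemma. ∎

### E.2 Shrinking step

**Lemma E.2.** *Let $w\ge\mu$. Subroutine 1 turns a trap into a trap, and each of its moves lowers $f$ by at least $ar$.*

*Proof.* Write $\mathbb B=\mathbb B(z,2r)$. Every $y\in\partial_\mu\mathbb B$ lies within distance $\mu$ of $\mathbb S(z,2r)$, so its estimate has error at most $\eta$. It also satisfies $\operatorname{dist}(x,y)\ge r$. An accepted point is therefore $a$-reachable and lowers $f$ by at least $ar$, so the loop ends. The accepted point lies in $\Omega$, so transitivity preserves the trap.

When line 4 is reached, every $y\in\Omega\cap\partial_\mu\mathbb B$ satisfies

$$f(y)>f(x)-a\operatorname{dist}(x,y)-4\eta\ge f(x)-(a+4\eta/r)\operatorname{dist}(x,y).$$

Points of $\partial_\mu\Omega$ stay unreachable when the slope increases. Finally, $x\in\Omega\cap\mathbb B$ and

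$$\partial_\mu(\Omega\cap\mathbb B)\subset\partial_\mu\Omega\cup(\Omega\cap\partial_\mu\mathbb B).$$

So the new triple is a trap. ∎

### E.3 Proof of Theorem 4.1

The hypothesis on $K$ gives $k_0\ge0$. Since $2^{-k}\le\theta_k\le1$, we have $\mu\le w_k\le r_k\le K^{-1/2}$.

*Correctness.* The initial collar is empty, so the algorithm maintains a trap by Lemma E.2. Stage $k$ raises $a$ by $4C_1\alpha\theta_k$. Since $\sum_k\theta_k<6$, we always have $a\le C_2\alpha$.

After stage $0$ we have $\Omega\subset\mathbb B(x,3\mu)$. Each move of Subroutine 2 has length at most $\mu$ and goes to an $a$-reachable point. It cannot land in the collar, so it stays in $\Omega$. The last survey thus supplies every estimate that is needed, and Lemma E.1 applies.

*Queries.* Put $r=r_{k_0}$. By Lemma C.2(ii), a survey at stage $k$ costs $O(r_k/w_k)$ queries, and

$$\frac{r_k}{w_k}\le\Big(\frac r\mu\Big)^{p/q}\,2^{-(k_0-k)(p-1/2)/q}.$$

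Stage $k_0$ makes at most $1+\Delta/(\alpha r)$ surveys. At a later stage $k$, the set $\Omega$ lies in a ball of radius $4r_k$. All centers $z$ then lie in a ball of radius $5r_k$, so there are $O(1)$ surveys by Lemma C.2(i). Line 3 costs $O(1)$ queries. Summing the geometric series, the total is

$$O\Big(\big(1+\tfrac{\Delta}{\epsilon r}\big)(r/\mu)^{p/q}\Big).$$

Now use $\mu^p=c_0^p\epsilon/L$, together with $r\le\mu+\Delta/\epsilon$ for the first term and $1/r\le2\max\{\sqrt K,\epsilon/\Delta\}$ for the second. This gives (2). ∎

### E.4 Upper bounds in Theorems 4.4 and 4.5

*Rounds.* Fix $R\ge\mu$. In one round, survey the ball of radius $R+\mu$ about the current point at resolution $\mu$. Run the loop of Subroutine 2 with $a=\alpha$. If it leaves the concentric ball of radius $R$, start a new round. In that case $f$ has dropped by more than $\alpha R$. The final model takes one more round.

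If $\operatorname{Ric}\ge0$, take $R=\Delta/\alpha$. The loop cannot leave the ball, and the survey has $O((R/\mu)^d)=O(\epsilon^{-2d})$ queries.

Under Assumption 4.2 the Ricci curvature is bounded below. Take $R=c\log m$ with $c$ small. Since $\mu^{-d}=O(m^{1/3})$, Lemma C.2(i) shows that a survey fits in one batch. The number of rounds is at most $2+\Delta/(\alpha R)$.

*Accurate queries.* Let $\nu_0=\epsilon\log^3(1/\epsilon)$. Survey $\mathbb B(x_0,\Delta/\alpha)$ at resolution $\mu$ with free queries, which gives error $O(\nu_0)$. Let $x$ minimize $\tilde f+\alpha\operatorname{dist}(x_0,\cdot)$ over this ball, to within $\nu_0$. Outside the ball, $f+\alpha\operatorname{dist}(x_0,\cdot)\ge f(x_0)$. Therefore

$$f(y)\ge f(x)-\alpha\operatorname{dist}(x,y)-C\nu_0\qquad\text{for all }y\in\mathcal M.$$

Run Subroutine 2 from $x$ with $a=2\alpha$, building one accurate model at each iterate. After $j$ moves, $2\alpha\mu j\le\alpha\mu j+C\nu_0$. Hence $j=\tilde O(\epsilon^{-1/p})$, and Lemma E.1 finishes the proof. ∎

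## F Proofs of the Lower Bounds

Throughout, $n=2^J$ is at least a large absolute constant.

### F.1 A path that is hard to follow

A *dyadic interval* is a set of integers $(a,a+k]\subset(0,n]$, where $k$ is a power of two that divides $a$. Give each dyadic interval $I$ an independent variable $\xi_I$, uniform on $[-1,1]$. Define

$$v_i=\frac1{J+1}\sum_{I\ni i}\xi_I\in[-1,1],\qquad Z(i)=v_1+\dots+v_i .$$

A *test* is a pair $(i,z)$ with *column* $i\in\{1,\dots,n\}$ and $z\in\mathbb R$. It *hits* if $|z-Z(i)|\le50$, and it then reveals $v_1,\dots,v_i$. Otherwise it reveals only that it missed. A hit in column $n$ *solves* the path.

Let $\mathcal G_a$ be generated by the $\xi_I$ with $\min I\le a$. If $I=(a,a+k]$ is dyadic and $i\ge a+k$, then $Z(i)$ contains the summand $k\xi_I/(J+1)$. Conditioning on all the other variables shows that every $\mathcal G_a$-measurable test with $i\ge a+k$ satisfies

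$$\Pr(\text{hit}\mid\mathcal G_a)\le50(J+1)/k. \tag{4}$$

**Lemma F.1.** *Let $\gamma=1/(8000(J+1)^2)$ and $Q_0=\gamma n/64$. An adaptive strategy solves the path within $Q_0$ tests with probability at most $1/20$.*

*Proof.* We may assume that the strategy is deterministic. Its *frontier* is the largest column hit so far, initially $0$.

For a dyadic interval $I=(a,a+k]$, consider the first $\lfloor\gamma k\rfloor$ tests with column in $[a+k,a+4k]$. Call $I$ *lucky* if one of them hits, and the frontier just before that test is at most $a$.

Compare the true run with a run in which all tests in columns above $a$ are reported as misses. The latter run is $\mathcal G_a$-measurable. The two runs choose the same tests up to and including the first true hit above $a$. By (4) and a union bound, $I$ is lucky with probability at most $50\gamma(J+1)$.

The dyadic intervals have total length $(J+1)n$, so the lucky ones have expected total length at most $n/160$. With probability at least $19/20$, their total length is at most $n/8$. Assume this, and assume that the path is solved.

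The jumps of the frontier partition $(0,n]$ into intervals. Inside each jump, select a dyadic interval of more than a quarter of its length. Jumps whose selected interval is lucky have total length at most $n/2$. Hence the selected unlucky intervals, which are disjoint, have total length at least $n/8$.

Let $I=(a,a+k]$ be one of them, and put $\hat I=(a,a+4k]$. Its jump starts from a frontier at most $a$ and ends in $[a+k,a+4k]$. Since $I$ is unlucky, more than $\gamma k=\gamma|\hat I|/4$ tests have their column in $\hat I$.

Choose a minimal subfamily of the intervals $\hat I$ with the same union. It covers each column at most twice, and the union has size at least $n/8$. So the number of tests exceeds $\frac12\cdot\frac\gamma4\cdot\frac n8=Q_0$. ∎

### F.2 Nested valleys in the hyperbolic plane

Write $\mathbb H^2$ as $\mathbb R^2$ with the metric $dt^2+e^{2t}dy^2$. The frame $E_0=\partial_t$, $E_1=e^{-t}\partial_y$ is orthonormal and has constant connection coefficients. The distance $r$ from $x_0=(0,0)$ satisfies

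$$\cosh r=\cosh t+\tfrac12e^ty^2,\qquad E_0r=\frac{\sinh t+\frac12e^ty^2}{\sinh r},\qquad E_1r=\frac y{\sinh r}. \tag{5}$$

We use three smooth auxiliary functions.

- The step $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. It satisfies $0\le\sigma'\le2$, and $\sigma'\ge1$ wherever $\sigma\in[\frac14,\frac34]$.
- The bump is $\beta(u)=\sigma(2-|u|)$.
- The function $\phi\ge0$ is constant near $0$, satisfies $0\le\phi'\le1$, and equals $r$ for $r\ge1/(4n)$. We take it of the form $\phi_1(nr)/n$ with $\phi_1$ fixed.

Let $\ell=\log n+10$ and $t_b=b\ell-3$. Take $T\ge1$ independent paths from Section F.1, with increments $v_{b,i}$ and sums $Z_b(i)$ for $b=1,\dots,T$. The center line of the valleys is

$$Y(t)=\sum_{b=1}^T\frac{e^{-t_b}}n\sum_{i=1}^nv_{b,i}\,\sigma\big(n(t-t_b+3)-i+1\big).$$

It moves only during the intervals $[t_b-3,t_b-2]$, and it satisfies

$$e^t|Y'|\le\tfrac13,\qquad e^t|Y^{(k)}|\le Cn^{k-1}\ \ (1\le k\le3),\qquad|Y(t)-Y(t_b)|\le2e^{-t_{b+1}}\ \ (t\ge t_b). \tag{6}$$

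Define a depth and a stopped clock for valley $b$ by

$$D_b(t)=\int_{-\infty}^t\big(\sigma(s-t_{b-1})-\sigma(s-t_b)\big)\,ds,\qquad\tau_b(t)=t-\int_{-\infty}^t\sigma(s-t_b-2)\,ds.$$

The depth is $0$ for $t\le t_{b-1}$, at least $1$ for $t\ge t_{b-1}+2$, and equal to $\ell$ for $t\ge t_b+1$. The clock is nondecreasing in $t$ and in $b$, is constant for $t\ge t_b+3$, and satisfies

$$\min\{t,t_b+2\}\le\tau_b(t)\le\min\{t,t_b+3\}.$$

Put $u=ne^t(y-Y(t))$ and $u_b=ne^{\tau_b}(y-Y(\tau_b))$. The hard function is

$$F(t,y)=\phi(r)-2\sum_{b=1}^TD_b(t)\,\beta(u_b). \tag{7}$$

Valley $b$ follows $Y$ at width about $1/n$ while it deepens. Its clock then stops, and its metric width grows exponentially. The $b$th term of (7) depends only on the first $b$ paths.

**Lemma F.2 (nesting).** *Let $b<b'$, $t\ge t_b$ and $|u_{b'}|\le2$. If $t\le t_{b+1}-3$, then $u_b=\theta u_{b'}$ for some $\theta\in(0,1]$. If $t>t_{b+1}-3$, then $|u_b|<1$.*

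*Proof.* In the first case, both clocks lie in $[t_b,t_{b+1}-3]$, where $Y$ is constant. So $\theta=e^{\tau_b-\tau_{b'}}$.

In the second case, $\tau_{b'}\ge t_{b+1}-3$, and so $|y-Y(\tau_{b'})|\le2e^{3-t_{b+1}}/n\le e^{-t_{b+1}}$. By (6), $|y-Y(t_b)|\le3e^{-t_{b+1}}$. Since $Y(\tau_b)=Y(t_b)$ and $\tau_b\le t_b+3$, we get $|u_b|\le3ne^{3-\ell}<1$. ∎

**Lemma F.3 (regularity).** *The function $F$ is smooth and $F(x_0)-\inf F\le3T\ell$. Moreover, $\|\nabla^kF\|\le C\ell n^k$ for $k=1,2,3$.*

*Proof.* The gap bound follows from $F(x_0)\le1$ and $F\ge-2T\ell$. The identity $\nabla^2r=\coth r\,(g-dr\otimes dr)$, with $g$ the metric, gives $\|\nabla^k\phi(r)\|\le Cn^{k-1}$.

Term $b$ vanishes near a given point unless $t\ge t_{b-1}$ and $|u_b|\le2$. Let $b'$ be the largest such index, if there is one. By Lemma F.2, the terms with $b\le b'-2$ are locally constant. So at most two terms contribute to the derivatives. We have

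$$E_1u_b=ne^{\tau_b-t},\qquad E_0u_b=\tau_b'\big(u_b-ne^{\tau_b}Y'(\tau_b)\big). \tag{8}$$

Differentiate (8) again, using (6), $\tau_b\le t$, and the boundedness of the derivatives of $\tau_b$. Where $|u_b|\le2$, every frame derivative of $u_b$ of order $k\le3$ is $O(n^k)$. Also $D_b\le\ell$, and $D_b$ has bounded derivatives. The chain rule bounds the frame derivatives of each term by $C\ell n^k$. The connection coefficients are constant, so the same bound holds for covariant derivatives. ∎

**Lemma F.4 (no spurious stationary points).** *If $\|\operatorname{grad}F(t,y)\|\le\delta:=1/100$, then $t>t_T$ and $|u_b|\le2$ for every $b$.*

*Proof.* **Step 1: the gradient.** Where $|u_b|\le2$, we have $|E_0u_b|\le E_1u_b$. By (8), this follows from $2+n/3\le n$ when $t\le t_b+2$. It follows from $2\le n/e$ when $t_b+2\le t\le t_b+3$. For larger $t$, $E_0u_b=0$.

Put $h_b=-2D_b\beta'(u_b)E_1u_b$ and $h=\sum_bh_b$. A nonzero $h_b$ has the sign of $u_b$, and it requires $t>t_{b-1}$ and $1<|u_b|<2$. By Lemma F.2, all nonzero $h_b$ have the same sign. Thus $|h|=\sum_b|h_b|$.

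Let $A(t)=\sum_bD_b'(t)=\sigma(t+3)-\sigma(t-t_T)$. Whenever $D_b'\ne0$, we have $u_b=u$. Hence

$$E_1F=\phi'E_1r+h,\qquad\big|E_0F-\phi'E_0r+2A\beta(u)\big|\le|h|. \tag{9}$$

On the small ball $r\le1/(4n)$, equation (5) gives $|u|<1$ and $A\beta(u)=1$.

**Step 2: the point lies in a valley.** Suppose that no $b$ has both $t>t_{b-1}$ and $|u_b|<2$. Then $h=A\beta(u)=0$ and the point is outside the small ball. So $\|\operatorname{grad}F\|=1$, a contradiction. Such a $b$ therefore exists, and (6) gives $|y|\le41/n\le\delta$.

**Step 3: the lateral terms are small.** If $t\le1$, only $h_1$ can be nonzero, and $u_1=ne^ty$. Both summands of $E_1F$ then have the sign of $y$, so each has size at most $\delta$. If $t\ge1$, then $r\ge1$, and (5) gives $|E_1r|\le\delta$. In both cases, (9) yields

$$|\phi'E_1r|\le\delta,\qquad|h|\le2\delta,\qquad|\phi'E_0r-2A\beta(u)|\le3\delta .$$

The last inequality excludes the small ball. So $\phi'=1$ and $|E_0r|\ge0.99$. Since $A\beta(u)\ge0$, it follows that $E_0r\ge0.99$ and $A\beta(u)\in[0.48,0.52]$. By (5), the inequalities $E_0r>0$ and $|y|\le\delta$ force $t>-1$.

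**Step 4: only the end remains.** Suppose that $t\le t_T$. Then $A=1$, and so $|\beta'(u)|\ge1$. Choose $b$ with $t_{b-1}+2\le t\le t_b+2$. For this index, $\tau_b=t$ and $D_b\ge1$. Hence $|h|\ge|h_b|\ge2n$, which contradicts Step 3.

So $t>t_T$. Since $A>0$, also $t<t_T+1$. Then $u_T=u$, and $|u_T|<2$ because $\beta(u)>0$. Lemma F.2 gives $|u_b|\le2$ for all $b$. ∎

### F.3 Simulating the local oracle

For a point $(t,y)$ with $t\ge t_b-3$, define its *test on path $b$* by

$$i=\min\{n,\lfloor n(t-t_b+3)\rfloor+1\},\qquad z=ne^{t_b}\big(y-Y(t_{b-1})\big).$$

This test is determined by the point and the first $b-1$ paths. The point *passes* path $b$ if its test is defined, has column $n$, and hits.

**Lemma F.5.**

*(i) If a point does not pass path $b$, all terms of (7) with index above $b$ vanish near it. The germ of $F$ there is determined by the first $b-1$ paths and the answer to the test, if the test is defined.*

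*(ii) A point with $\|\operatorname{grad}F\|\le\delta$ passes every path.*

*(iii) Given the first $b-1$ paths, a fixed point passes path $b$ with probability at most $1/2$.*

*Proof.* If $t<t_b-3$, the later terms vanish nearby, and term $b$ does not involve path $b$ there.

If the test hits in a column $i<n$, then $t<t_b-3+i/n$. The later terms again vanish nearby. From path $b$, term $b$ involves only the revealed increments.

Now suppose that the test misses. The number $ne^{t_b}(Y(\tau_b)-Y(t_{b-1}))$ is within $1$ of $Z_b(i)$. Hence

$$|u_b|\ge49e^{\tau_b-t_b}\ge49e^{-3}>2,$$

and term $b$ vanishes nearby. So does each term $b'>b$: either $t<t_b$ and $D_{b'}$ vanishes nearby, or Lemma F.2 gives $|u_{b'}|>2$. This proves (i).

Since a miss forces $|u_b|>2$, part (ii) follows from Lemma F.4. Part (iii) is (4) with $a=0$ and $k=n$. ∎

### F.4 Proof of Theorem 4.2

Multiplying distances by $\sqrt K$ replaces $\epsilon$ by $\epsilon/\sqrt K$ and $L$ by $L/K^{q/2}$. So we may assume that $K=1$ and $N=(L/\epsilon)^{1/q}$.

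Let $n$ be the largest power of two that is at most $c_1N/\sqrt{\log N}$, and set

$$T=\Big\lfloor\frac\Delta{300\epsilon\ell}\Big\rfloor,\qquad f=100\epsilon F .$$

For a small absolute constant $c_1$, Lemma F.3 gives $\|\nabla^kf\|\le L$ for $1\le k\le q$. So $f$ satisfies Assumption 4.1. For large $C$, the hypotheses ensure that $n$ is large, $Q_0\ge6$ and $T\ge1$.

Fix the seed of an algorithm with budget $Q$, and treat its output as one more query. To answer a query, apply its test to the first unsolved path. If this solves the path, continue with the next one. Otherwise, or if the test is undefined, stop.

By Lemma F.5(i), this procedure determines the germ. Each query causes at most one test that does not solve a path. By Lemma F.5(ii), a correct output solves all remaining paths.

Conditionally on the earlier paths, the tests applied to path $b$ form an adaptive strategy as in Lemma F.1. So path $b$ is solved within $Q_0$ tests with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$ this happens for at most $T/2$ paths. On that event, success requires

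$$Q+1\ge\tfrac T2(Q_0-1),\qquad\text{and hence}\qquad Q\ge\tfrac14TQ_0\ge\frac{c\,\Delta N}{\epsilon\log^4N}.$$

With a smaller budget, the success probability averaged over the seed and the paths is at most $1/10$. It is therefore at most $1/10$ for some fixed $f$. ∎

### F.5 Other manifolds and the proof of Corollary 4.3

**Lemma F.6.** *Under Assumption 4.2, there is a smooth map $\pi:\mathcal M\to\mathbb H^2$ with $\pi(x_0)=(0,0)$ and with the following properties. The tensors $d\pi,\dots,\nabla^pd\pi$ are bounded. For some $c>0$, the adjoint satisfies $\|d\pi^*v\|\ge c\|v\|$ at every point.*

*Proof.* The condition on $x_0$ can be arranged by an isometry of $\mathbb H^2$.

(a) Let the curvature $\kappa$ lie in $[-K_1,-K_2]$. We use the Schwarz lemma of Yau (1978). It says that a holomorphic map from a complete surface with curvature at least $-K'\le0$ to a surface with curvature at most $-K''<0$ stretches lengths by at most $\sqrt{K'/K''}$.

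In particular, $\mathcal M$ is not conformal to $\mathbb C$. By uniformization, its metric is $e^{2\psi}$ times that of $\mathbb H^2$. Applying the lemma in both directions shows that $\psi$ is bounded.

The hyperbolic Laplacian of $\psi$ equals $-1-\kappa e^{2\psi}$, which is bounded. Interior estimates on unit balls therefore bound $\nabla\psi$. If $\nabla\kappa$ is bounded, Schauder estimates also bound $\nabla^2\psi$. The two Levi-Civita connections differ by a tensor that is linear in $d\psi$. So the conformal identification is the required map.

(b) Project away the Euclidean factor. By the Iwasawa decomposition, $\mathcal M$ is a simply connected Lie group with a left-invariant metric. Its Lie algebra is $\mathfrak a\oplus\mathfrak n$, where $\mathfrak n$ is the sum of the positive root spaces.

Fix a simple root $\vartheta$. The kernel of $\vartheta$, a hyperplane of its root space, and all other positive root spaces together span an ideal. The quotient is the two-dimensional nonabelian Lie algebra. Its simply connected group is $\mathbb H^2$, with a left-invariant metric.

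The resulting homomorphism $\pi$ is a submersion that intertwines left translations. Hence the singular values of $d\pi$ and the norms of its covariant derivatives are constant. ∎

By the chain rule, the derivatives of $F\circ\pi$ up to order $q$ are $O(\ell n^q)$. Its gap is at most that of $F$, and its germ at $x$ is determined by the germ of $F$ at $\pi(x)$. Moreover,

$$\|\operatorname{grad}(F\circ\pi)(x)\|\ge c\,\|\operatorname{grad}F(\pi(x))\|.$$

So every lower bound proved with the functions (7) transfers to $\mathcal M$, after $\epsilon$ and $L$ are changed by constant factors. Together with Theorems 4.1 and 4.2, this proves Corollary 4.3. ∎

### F.6 Lower bounds in Theorems 4.4 and 4.5

By Section F.5, it suffices to work on $\mathbb H^2$.

*Rounds.* Let $n$ be a large constant, and define $T$ and $f$ as in Section F.4. For small $\epsilon$, the function $f$ is admissible and $T=\Omega(1/\epsilon)$.

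In each round, reveal new paths in order and in full. Stop once every point of the batch has failed to pass some newly revealed path, or when no path remains. By Lemma F.5(i), the revealed paths determine all answers. The stopping rule depends only on revealed paths, so the remaining paths stay independent of the history.

By Lemma F.5(iii), a round reveals more than $k$ paths with conditional probability at most $m2^{-k}$. It thus reveals at most $\log_2m+3$ paths in expectation.

Treat the output as an extra round. Success requires that all $T$ paths be revealed. An algorithm with $R$ rounds therefore satisfies

$$(R+1)(\log_2m+3)\ge\tfrac23T .$$

In the stated range of $m$, this gives $R=\Omega(1/(\epsilon\log m))$.

*Accurate queries.* Use the instance and the simulation of Section F.4. When exactly $b$ paths have been solved, answer a free query with the value obtained by truncating the sum in (7) after term $b$. These answers reveal nothing new. So with fewer than $TQ_0/4$ accurate queries, the simulated run succeeds with probability at most $1/10$.

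It remains to check that the free answers are legal. Let $k=\lceil\log_2(10\epsilon^{-\omega})\rceil$. At the time of a free query, the paths with index above $b+1$ are independent of the history. By Lemma F.5, except with probability $2^{-k}$, all terms with index above $b+k+1$ vanish at the query point. The error is then at most

$$200\epsilon\ell(k+1)=O(\epsilon\log^2(1/\epsilon)),$$

which is within the allowed noise for small $\epsilon$. By a union bound, all free answers are legal with probability at least $9/10$.

Let the adversary give the truncated answer when it is legal, and the exact value otherwise. The algorithm then succeeds with probability at most $1/5$. Hence $TQ_0/4=\tilde\Omega(\epsilon^{-1-1/q})$ accurate queries are necessary. ∎
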